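\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[sort,compress]{cite}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{When Local State Trackers Are Counters: Resilient Supervisor Localization for Independent Reversible Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor localization equips each agent of a discrete-event system with a \emph{local state tracker}, an automaton of unrestricted form. We ask when it can be replaced by a few counters. We consider $n$ reversible agents with disjoint alphabets, and trackers that are \emph{resilient}: they decide correctly at every state of the supervisor, even if the plant reached it through forbidden states. If the agents are two-state machines or buffers of any capacity, we prove that every resilient $k$-state tracker can be replaced by $O(\log^4(kn))$ up/down counters, whatever the specification and its don't-care states. With modular counters and a few watched agents, the result extends to all agents of bounded size that satisfy a balance condition. For arbitrary reversible agents of bounded size it holds when the tracker is a congruence. In contrast, for every agent whose ``potential polytope'' lacks a centre of symmetry, such as a three-state machine, some control problem on $n$ copies and one further agent has a resilient tracker with $O(n^4)$ states, although every control congruence needs $2^{\Omega(n^{1/16})}$. The first result also shows that, for promise and numerical approximation problems, deterministic streaming algorithms on box-constrained streams are linear sketches up to a polynomial increase in space. The results concern existence; no efficient conversion is claimed.
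\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Supervisor localization} was introduced by Cai and Wonham \cite{CW10} to turn a monolithic supervisor of a discrete-event system (DES) into controllers owned by the individual agents. In \cite{CW13} they carried it over to State Tree Structures (STS) \cite{MW05}. There a local controller consists of a \emph{local state tracker}, which follows the plant's events, and control functions that read the tracker's state. The trackers arise from \emph{control covers} of the supervisor's state set, and the localization algorithm searches among the covers that are partitions, called \emph{control congruences}. Both notions come from supervisor reduction \cite{SW04,Su16}.

The purpose of localization is control logic that an engineer can understand. Yet a control cover is only another description of an automaton, and says little about its logic. The case study of \cite{CW13} shows the difficulty. Synthesis produced coordination functions with up to $2851$ binary decision diagram (BDD) nodes. By inspecting the plant, the authors replaced them with devices of at most ten states that count wafers in and out. This raises two questions. If some small tracker exists, must there be a small one that merely counts? And how much is lost by searching only among congruences?

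In this paper we study these questions for plants composed of reversible agents with disjoint alphabets. We require trackers to be \emph{resilient}, that is, not to depend on other controllers having kept the plant within bounds in the past. Counters are resilient, and an ordinary local tracker is resilient for any group of agents that the supervisor leaves free to move. The answers turn out to depend on a symmetry of the individual agents.

Our contributions are as follows. First, for two-state machines and buffers, every resilient tracker with $k$ states can be replaced by $O(\log^4(kn))$ up/down counters. More generally, for \emph{balanced} agents with at most $m$ states, $O(m^{10}\log^4(mkn))$ ordinary or modular counters and watched agents suffice (Theorem~\ref{thm:main}). Nothing is assumed about the specification predicate. In particular, the tracker may exploit an arbitrary set of don't-care states; this is the main difficulty. Second, the same bound holds for all reversible agents with at most $m$ states if the tracker is a congruence, or if there are no don't-care states (Theorem~\ref{thm:all}).

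Third, we show that some symmetry is necessary. For every \emph{skew} agent there are problems in which covers are exponentially smaller than congruences, and hence than counters (Theorem~\ref{thm:skew}). For machines whose transitions carry distinct labels, the threshold lies exactly between two and three states. For stores whose states are the integer points of a convex set, it is exactly central symmetry. Fourth, we obtain an equivalence between deterministic box-constrained streaming and linear sketching, for promise and numerical approximation problems (Corollary~\ref{cor:stream}).

We note that counters have long been used as \emph{monitor places} to enforce linear constraints in Petri nets \cite{GDS92,YMLA96}. There linearity is assumed, whereas here it is derived. That covers can be smaller than partitions is classical \cite{PU59}, and \cite{CW13} gives a three-state example; Theorem~\ref{thm:skew} identifies independent agents that make the gap exponential.

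The closest earlier results concern data streams. Ganguly \cite{Gan08} and Li, Nguyen and Woodruff \cite{LNW14} showed that an automaton reading increments and decrements of an integer vector can be replaced by a linear map of that vector. We borrow their use of terminal strongly connected components. Their results, and the refinements in \cite{AHLW16,JLY26}, need correctness on intermediate vectors well outside the range of interest. A buffer cannot exceed its capacity, so those results do not apply. Indeed Kallaugher and Price \cite{KP20} proved that when all intermediate vectors lie in $\{0,1\}^n$, a \emph{randomized} algorithm for a promise problem can use exponentially less space than every linear sketch. Corollary~\ref{cor:stream} shows that no such separation exists for deterministic algorithms, in any box.

The paper is organized as follows. Section~\ref{sec:prelim} gives preliminaries, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} constructs the counters. Section~\ref{sec:skew} proves the exponential gap, Section~\ref{sec:case} treats standard types of agent, and Section~\ref{sec:concl} concludes.

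\section{Preliminaries on Agents, Trackers and Counters}\label{sec:prelim}

An \emph{agent} $\mathbf{P}_i$ is a finite deterministic automaton with state set $X_i$, alphabet $\Sigma_i$ and a partial transition function. It is \emph{reversible} if its transition graph is strongly connected. A \emph{machine} is a reversible agent in which each event labels exactly one transition. A \emph{buffer} of capacity $M\ge1$ has states $0,\dots,M$ and two events, which raise and lower the state by one.

\noindent\emph{Assumption 1.} The plant consists of reversible agents $\mathbf{P}_1,\dots,\mathbf{P}_n$ with pairwise disjoint alphabets.

This assumption is in force throughout. For $U\subseteq[1,n]$ put $X_U:=\prod_{i\in U}X_i$, and call its elements \emph{patterns} on $U$. The plant states, or basic trees in STS terms, form $X:=X_{[1,n]}$. We write $x_U$ for the restriction of $x$ to $U$, and $\Sigma:=\bigcup_i\Sigma_i$. The \emph{density} of $C\subseteq X_U$ is $|C|/|X_U|$.

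A \emph{tracker} is an automaton $\mathbf{T}=(Q,\Sigma,\delta,q_0)$. We take $\delta$ to be total, adding selfloops if necessary, and write $k:=|Q|$. A \emph{configuration} is a pair of a pattern and a tracker state. The \emph{cell} of $q\in Q$ is
\[
C_q:=\{x\in X \mid \text{some string takes the plant to $x$ and $\mathbf{T}$ to $q$}\}.
\]
The cells cover $X$. If they are pairwise disjoint, $\mathbf{T}$ is a \emph{congruence}.

A \emph{potential} of $\mathbf{P}_i$ is a map $u$ from $X_i$ to an abelian group such that the increment $u(a')-u(a)$ along a transition $(a,\sigma,a')$ depends only on $\sigma$.

\begin{defn}\label{def:bank}
A \emph{counter bank} is a map
\[
\varphi(x)=\Big(x_{W_0},\ \sum_{i=1}^n v(i,x_i)\bmod L\Big),
\]
where $W_0\subseteq[1,n]$ is a set of \emph{watched} agents, $L$ is a subgroup of $\Z^r$, the \emph{weights} $v(i,a)$ lie in $\Z^r$, and each $v(i,\cdot)\bmod L$ is a potential. Its \emph{size} is $r+|W_0|$.
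\end{defn}

Since $\Z^r/L$ is a direct sum of at most $r$ cyclic groups, the second component consists of at most $r$ ordinary or modular counters. Each event adds a fixed amount to each counter. Thus a bank is a tracker, and is a congruence whose cells are the level sets of $\varphi$.

We write $\|\cdot\|$ for the maximum norm and measure entropy in nats. Besides the chain rules and the Chernoff and Hoeffding bounds \cite{BLM13}, we use five facts.

\noindent(F1) \emph{Steinitz lemma} \cite{GS80}. Vectors in $\R^d$ of norm at most $1$ and sum $0$ can be ordered so that all partial sums have norm at most $d$. By subtracting the mean, vectors of norm at most $2$ and sum $z$ can be ordered with partial sums of norm at most $4d+\|z\|$. Our use of this fact resembles that in \cite{EW20}.

\noindent(F2) \emph{Shapley--Folkman lemma} \cite{Sta69}. Let finitely many finite sets $A_i\subseteq\R^d$ have diameter at most $1$, and let $p_i\in\operatorname{conv}A_i$. There are $a_i\in A_i$ with $\|\sum_i(a_i-p_i)\|\le d$.

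\noindent(F3) For distributions $P,P'$ and an event $A$, we have $P'(A)\le 2\big(P(A)+\mathrm{KL}(P\|P')\big)$. This is the variational inequality $\Ex_P\, g\le \mathrm{KL}(P\|P')+\ln\Ex_{P'}e^{g}$ \cite{BLM13} with $g=-1_A$.

\noindent(F4) Say that $C\subseteq X_U$ \emph{shatters} $I\subseteq U$ if $C$ projects onto $X_I$. Form $I$ by including each $i$ independently with probability $1/|X_i|$. Then the probability that $C$ shatters $I$ is at least the density of $C$.

This is a form of the Sauer--Shelah lemma \cite{KM78}. To prove it by induction, slice $C$ by the state of one agent $i$. If $I\subseteq U\setminus\{i\}$ is shattered by some slice, then $C$ shatters $I$; if by all slices, then $C$ also shatters $I\cup\{i\}$. So, given $I$, the probability of success over the choice for $i$ is at least the fraction of slices that shatter $I$.

\noindent(F5) For uniform $g\in\{\pm1\}^n$, any nonempty $A\subseteq\{\pm1\}^n$ and $\lambda\ge0$, we have $\Pr[g\in A]\cdot\Pr[\operatorname{dist}(g,A)\ge\lambda]\le e^{-\lambda^2/n}$, where $\operatorname{dist}$ is Hamming distance. This follows by multiplying the two tails of McDiarmid's inequality \cite{BLM13}.

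\section{Problem Formulation}\label{sec:problem}

Let a specification be given by a predicate on $X$, and let $B_S\subseteq X$ be the state set of the optimal nonblocking supervisor. The supervisor disables an event exactly when it would lead out of $B_S$. Fix an agent, or a single controllable event, to be given a local controller. Two members of $B_S$ are \emph{control consistent} if none of the events concerned is enabled at one and disabled at the other, and their markings are compatible \cite[Definition~1]{CW13}. We use only the fact that this is a condition on pairs.

A \emph{control cover} is a cover of $B_S$ by sets of pairwise consistent states, such that under supervision each event maps each set into some set of the cover. Every control cover yields a local controller that is control equivalent to the supervisor \cite[Theorem~2 and Proposition~1]{CW13}.

\begin{defn}\label{def:res}
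A tracker is \emph{resilient} if any two members of $B_S$ that lie in a common cell are control consistent.
\end{defn}

The nonempty sets $C_q\cap B_S$ then form a control cover. Since cells are defined from all plant strings, a resilient tracker remains correct after a manual override or the failure of another controller, once the plant is back in $B_S$. No decision is prescribed outside $B_S$, or where the controlled events are undefined. These are the \emph{don't-care} states.

\begin{rem}
Any bank whose level sets on $B_S$ are pairwise consistent is resilient. So resilient trackers are the natural class with which to compare banks. Also, suppose that $B_S$ contains a sub-state-tree $X_U\times\{z\}$. The supervisor disables no move within it. Hence every ordinary local state tracker, started there, is resilient for the subplant formed by the agents in $U$.
\end{rem}

The \emph{Counter Localization Problem} is the following: given a resilient tracker with $k$ states, determine whether there is a resilient counter bank of size polynomial in $\log k$ and $\log n$. Two properties of individual agents will govern the answer. Say that a pair of states $(a',b')$ \emph{precedes} $(a,b)$ if one string, possibly empty, leads both from $a'$ to $a$ and from $b'$ to $b$.

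\begin{defn}\label{def:bal}
An agent is \emph{balanced} if there is a distribution $\mu$ on its states with the following property. For every pair of states $(a,b)$ there is a distribution $\nu_{ab}$ on the pairs preceding $(a,b)$ such that, for every real potential $u$,
\begin{equation}\label{eq:bal}
\Ex_{(a',b')\sim\nu_{ab}}\ \tfrac12\big(u(a')+u(b')\big)=\Ex_\mu\, u .
\end{equation}
\end{defn}

Every reversible two-state agent is balanced. Take $\mu$ uniform, let $\nu_{ab}$ be concentrated on $(a,b)$ if $a\neq b$, and let $\nu_{aa}$ be uniform on the two diagonal pairs.

Every buffer is balanced too. Its real potentials are the affine functions. Let $\mu$ have mean $M/2$ and be supported on the two \emph{middle levels} $\lfloor (M-1)/2\rfloor$ and $\lfloor (M+1)/2\rfloor$. The translates $(a+e,b+e)$ precede $(a,b)$ for all integers $e\in[-\min(a,b),\,M-\max(a,b)]$. The midpoint of this interval is $(M-a-b)/2$. Choose $\nu_{ab}$ on at most two consecutive values of $e$, with that mean. We always use these distributions for buffers.

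The real potentials of an agent form a vector space with a basis of integer-valued functions. Let $\iota(a)$ be the vector of values of such a basis at the state $a$. The convex hull of the points $\iota(a)$ is the \emph{potential polytope}.

\begin{defn}
An agent is \emph{skew} if its potential polytope is not centrally symmetric.
\end{defn}

\section{Counter Localization}\label{sec:main}

To show that a bank knows as much as a tracker, we must drive the plant to two states with equal counter values while leaving the tracker in one state. We shall assemble a small part of the plant into a \emph{register} that stores a short integer vector. Events of many other agents can then be hidden from the tracker, at the price of adding a vector to the register. These vectors will be the increments of the counters.

\subsection{Construction Procedure}

Fix a tracker with $k$ states and an integer $m\ge2$, and put
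\[
\varepsilon:=\frac1{360m},\quad t:=\lceil 360m^2\ln(361mk)\rceil,\quad d:=mt,\quad c:=8d,\quad n_0:=1000t^2d^2 .
\]
Let $V$ be a set of at least $n_0$ agents, each with at most $m$ states, and fix a \emph{starting configuration} in $X_V\times Q$.

For $U\subseteq V$, let $\Gamma_U$ be the graph on $X_U\times Q$ whose edges are the events of agents in $U$. A \emph{sink} is a strongly connected component with no outgoing edge. By reversibility, a sink $\Omega$ of $\Gamma_U$ projects onto $X_U$. For $H\subseteq U$ and $\alpha\in X_H$, the \emph{slice} $\Omega[\alpha]:=\{(\beta,q)\mid(\beta,\alpha,q)\in\Omega\}$ is nonempty and closed in $\Gamma_{U\setminus H}$, and so contains a sink of that graph.

\smallskip\noindent\textbf{(P1) Choose an anchor.} An \emph{anchor} is a triple $(N,x_N,q)$ with $N\subseteq V$, $x_N\in X_N$ and $q\in Q$. A \emph{loop} is a string that takes the tracker from $q$ to $q$ and the agents in $N$ from $x_N$ to $x_N$.

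Let $H\subseteq V\setminus N$. A pattern $\alpha\in X_H$ is \emph{attractive} if $(x_N,\alpha,q)$ lies in a sink $\Omega$ of $\Gamma_{N\cup H}$, and $(x_N,q)$ is reachable in $\Gamma_N$ from every vertex of $\Omega[\alpha]$. For attractive $\alpha,\beta\in X_H$, write $\alpha\approx\beta$ if their sinks coincide. Since sinks are closed, we have:
\begin{equation}\label{eq:loop}
\parbox{0.85\textwidth}{if $\alpha\approx\beta$, then every string of events of $H$ leading from $\alpha$ to $\beta$ can be completed to a loop by appending events of $N$.}
\end{equation}
This loop can be executed whatever the states of the agents outside $N\cup H$. Call $\alpha$ \emph{rich} if it is attractive and its $\approx$-class has density at least $\varepsilon/k$.

\begin{lem}\label{lem:anchor}
There is an anchor with $|N|\le|V|/2$ such that, with $V':=V\setminus N$:

(i) the set $C$ of $\beta\in X_{V'}$ for which $(x_N,\beta,q)$ is reachable from the starting configuration has density at least $1/(4k)$;

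(ii) a uniform pattern on a uniform $(t+1)$-subset of $V'$ is rich with probability at least $1-8\varepsilon$.
\end{lem}

\begin{proof}
Let $h:=\lfloor|V|/(2t+2)\rfloor$. Choose disjoint $(t+1)$-subsets $H_1,\dots,H_h$ of $V$ uniformly, and independently a uniform $x\in X_V$. Put $U_j:=H_1\cup\dots\cup H_j$ for $0\le j\le h$, and $U_{h+1}:=V$. Fix a sink $\Omega_{h+1}$ of $\Gamma_V$ reachable from the starting configuration. For $j=h,\dots,0$, let $\Omega_j$ be a smallest sink of $\Gamma_{U_j}$ in $\Omega_{j+1}[x_{U_{j+1}\setminus U_j}]$, with ties broken by a fixed rule.

The sink $\Omega_j$ depends only on the chosen subsets and on $x$ outside $U_j$. The last sink $\Omega_0$ is a single tracker state $q$, and $(x_{U_j},q)\in\Omega_j$ for all $j$.

For $1\le j\le h$, say that step $j$ \emph{branches} if $\Omega_j[x_{H_j}]$ contains more than one sink, and let $b_j$ be the probability of this event. The ratio $r_j:=|\Omega_j|/|X_{U_j}|$ lies in $[1,k]$. Averaged over $x_{H_j}$, the corresponding ratio of the slice equals $r_j$. Passing to a smallest sink at least halves that ratio when the step branches. By Jensen's inequality, $\Ex\ln r_{j-1}\le\Ex\ln r_j-b_j\ln2$. Hence $\sum_jb_j\le\log_2k$.

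Let $Y_j:=(H_j,x_{H_j})$, and let $\eta_j$ be the mutual information between $q$ and $Y_j$ given $Y_1,\dots,Y_{j-1}$. The chain rule gives $\sum_j\eta_j\le\ln k$. We may therefore fix $j$ with $b_j+\eta_j\le3(\ln k)/h\le\varepsilon$. Consider the random anchor $(N,x_N,q)$ with $N:=U_{j-1}$.

Condition on the subsets and on $x$ outside $H_j$; this fixes $\Omega_j$ and $x_N$. Group the patterns $x_{H_j}$ at which step $j$ does not branch according to the resulting $q$. Each such pattern is attractive for its anchor, with sink $\Omega_j$, because the only sink in its slice contains $(x_N,q)$. So each group lies in one $\approx$-class of its anchor. The groups of density below $\varepsilon/k$ have total density at most $\varepsilon$. Averaging, $x_{H_j}$ fails to be rich with probability at most $b_j+\varepsilon$.

Now keep the anchor and redraw $Y_j$ from its law given $Y_1,\dots,Y_{j-1}$. This law is that of a uniform pattern on a uniform $(t+1)$-subset of $V'$. The divergence of the original law of $(Y_1,\dots,Y_j,q)$ from the new one is $\eta_j$. By (F3) the failure probability is now at most $2(b_j+\varepsilon+\eta_j)\le4\varepsilon$. By Markov's inequality the anchor satisfies (ii) with probability at least $1/2$.

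Finally, condition on the subsets and on $x_N$. Then $q$ is a function of $x_{V'}$, and its level set at $q$ lies in $C$. Level sets of density below $1/(4k)$ have total density at most $1/4$. So (i) fails with probability at most $1/4$, and some anchor satisfies both conditions.
\end{proof}

\noindent\textbf{(P2) Find flexible agents.} Fix this anchor, and let $G\subseteq V'$. A pattern $\alpha\in X_H$ is \emph{$G$-flexible at} $i\in H$ if $\alpha$ is rich, $i\in G$, and for each $b\in X_i$ there is $\beta\approx\alpha$ with $\beta_i=b$ that agrees with $\alpha$ outside $G$. For $G=V'$ we say \emph{flexible}.

\begin{lem}\label{lem:flex}
Choose a $(t+1)$-subset $H\subseteq V'$, a pattern $\alpha\in X_H$ and an agent $i\in H$ uniformly. For every $G\subseteq V'$, the probability that $i\in G$ and $\alpha$ is not $G$-flexible at $i$ is at most $9\varepsilon$.
\end{lem}

\begin{proof}
Fix $H$. Colour each rich pattern by its class, and give all other patterns one further colour. There are at most $k/\varepsilon+1\le361mk$ colours. So the entropy of $\alpha$ given its colour is at least $\ln|X_H|-\ln(361mk)$.

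Reveal the colour, then the coordinates outside $G$, and then those in $G$ one at a time. Call $i$ \emph{restricted} if some state of $X_i$ is already impossible when $i$ is about to be revealed. In that case the conditional entropy of $\alpha_i$ is at most $\ln|X_i|-1/m$. By the chain rule, the expected number of restricted agents is at most $m\ln(361mk)\le\varepsilon t$. If $\alpha$ is rich and $i\in G$ is not restricted, then $\alpha$ is $G$-flexible at $i$. Lemma~\ref{lem:anchor}(ii) completes the proof.
\end{proof}

A \emph{block} is a $t$-subset of $V'$. Call $i\in V'$ \emph{good} if, for every $a\in X_i$, the pattern $(a,\alpha)$ is flexible at $i$ with probability at least $3/4$, where $\alpha$ is a uniform pattern on a uniform block not containing $i$. For an agent that is not good, flexibility fails with conditional probability above $1/(4m)$ in the experiment of Lemma~\ref{lem:flex}. So the fraction of such agents is at most $36m\varepsilon=1/10$.

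From now on $G$ is the set of good agents. By Lemma~\ref{lem:flex} again, $G$-flexibility fails with probability at most $1/10+9\varepsilon\le1/8$. Say that a pattern $\alpha$ on a block $H$ \emph{serves} $i\in V'\setminus H$ if $(a,\alpha)$ is $G$-flexible at $i$ for some $a\in X_i$. Call $\alpha$ a \emph{hub} if it serves at least half of $V'\setminus H$. By Markov's inequality, a uniform pattern on a uniform block is a hub with probability at least $3/4$.

\smallskip\noindent\textbf{(P3) Build the register.}

\begin{lem}\label{lem:reg}
There are disjoint $I,W\subseteq V'$ with $|I|\ge|V|/(10m)$ and $|W|\le17td^2$, vectors $v(i,a)\in\{0,1\}^d$ for $i\in I$ and $a\in X_i$, and patterns $\rho(z)\in X_W$ for $z\in\Z^d$ with $\|z\|\le c$, such that:

(a) for every $\xi\in X_I$, some configuration with tracker state $q$ and patterns $\xi,\rho(0),x_N$ on $I,W,N$ is reachable from the starting configuration;

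(b) for every transition $(a,\sigma,a')$ of an agent $i\in I$ and every $z$ with $\|z\|<c$, some loop consisting of one occurrence of $\sigma$ and events of $N\cup W$ takes $W$ from $\rho(z)$ to $\rho\big(z+v(i,a')-v(i,a)\big)$.
\end{lem}

\begin{proof}
We select at most $65d^2$ disjoint blocks in succession. A uniform block, even one conditioned to avoid a given agent, meets those already selected with probability at most $65t^2d^2/(|V'|-1)\le1/4$. Suppose that a property holds with probability at least $3/4$ for a uniform pattern on such a block. Then we can select a new block on which at least half of all patterns have the property.

First select $d$ blocks, on each of which at least half the patterns are hubs. A uniform member of $X_{V'}$ shows no hub on them with probability at most $2^{-d}\le1/(8k)$. We can therefore fix the patterns on these blocks so that one of them, say $\alpha$ on $H$, is a hub, and the corresponding fibre of $C$ has density at least $1/(8k)$.

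The coordinates of the register are the pairs $(j,a)$ with $j\in H\cap G$ and $a\in X_j\setminus\{\alpha_j\}$. There are at most $d$ of them. Unused coordinates are ignored by $\rho$ and are zero in $v$. For each $(j,a)$, using that $j$ is good, select $4c$ \emph{positive} and $4c$ \emph{negative} blocks. On a positive block, at least half the patterns $\gamma$ make $(a,\gamma)$ flexible at $j$. On a negative block, at least half make $(\alpha_j,\gamma)$ flexible at $j$. Call these patterns successful.

For uniform patterns, Hoeffding's inequality shows that one of these families has fewer than $c$ successes with probability at most $2de^{-c/2}\le1/(16k)$. So we can fix all these patterns, with at least $c$ successes in every family, leaving a fibre $C'$ of $C$ of density at least $1/(16k)$. Keep and number $c$ successful blocks from each family. Let $W$ be their union with $H$. Then $|W|\le t+2dct\le17td^2$.

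Each kept block has its fixed pattern $\gamma$ and, by flexibility, a \emph{switched} pattern $\gamma'$ such that
\begin{equation}\label{eq:switch}
(a,\gamma)\approx(\alpha_j,\gamma')\ \text{ if it is positive},\qquad(\alpha_j,\gamma)\approx(a,\gamma')\ \text{ if it is negative}.
\end{equation}
Say that the kept blocks \emph{store} $z$ if, for each $(j,a)$, exactly the first $\max(z_{j,a},0)$ positive and the first $\max(-z_{j,a},0)$ negative blocks are switched, the others having their fixed patterns. Let $\rho(z)$ be the pattern in which $H$ is at $\alpha$ and the blocks store $z$.

By (\ref{eq:loop}) and (\ref{eq:switch}), if $z_{j,a}<c$ then a loop moves agent $j$ from $a$ to $\alpha_j$ and raises $z_{j,a}$ by one. It switches the next positive block if $z_{j,a}\ge0$, and restores the last switched negative block otherwise. Another loop reverses this change.

Let $J$ be the set of agents served by $\alpha$ that lie in no selected block. Then $|J|\ge(|V'|-t)/2-65td^2\ge|V|/5$. For $i\in J$ there are patterns $\beta^{i,a}\in X_H$, $a\in X_i$, that agree with $\alpha$ outside $G$ and make all $(a,\beta^{i,a})$ equivalent. Define $v(i,a)$ to be the indicator vector of $\{(j,\beta^{i,a}_j)\mid\beta^{i,a}_j\ne\alpha_j\}$.

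To prove (b), start from $\rho(z)$. Use the loops just described to move $H$ to $\beta^{i,a}$; the blocks then store $z-v(i,a)$. Fire $\sigma$, move $H$ to $\beta^{i,a'}$, and complete this string to a loop by (\ref{eq:loop}). Finally use the loops to move $H$ back to $\alpha$, which adds $v(i,a')$ to the stored vector.

For (a), apply (F4) to $C'$. The random set is shattered with probability at least $1/(16k)$. By the Chernoff bound, it contains fewer than $|V|/(10m)$ members of $J$ with probability at most $e^{-|V|/(40m)}<1/(16k)$. Thus $C'$ shatters some $I\subseteq J$ of the required size. The fixed patterns restrict to $\rho(0)$ on $W$, so (a) follows from the definition of $C$.
\end{proof}

\noindent\textbf{(P4) Define the counters.} The \emph{shift} of a transition $\tau=(a,\sigma,a')$ of $i\in I$ is $\operatorname{sh}(\tau):=v(i,a')-v(i,a)$. Let $L\subseteq\Z^d$ be the subgroup whose \emph{generators} are the nonzero vectors $\operatorname{sh}(\tau')-\operatorname{sh}(\tau)$ with $\tau,\tau'$ carrying the same label. These have norm at most $2$. Each $v(i,\cdot)\bmod L$ is now a potential. For $\xi\in X_I$ put $v(\xi):=\sum_{i\in I}v(i,\xi_i)$.

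Buffers of arbitrary capacity may also take part. For such a buffer, carry out (P1)--(P3) with the two-state machine formed by its middle levels. If it belongs to $I$, then extend $v(i,\cdot)$ affinely to all levels. A loop in Lemma~\ref{lem:reg}(b) contains only one event of agent $i$, so it can be executed wherever that event is defined. Hence (b) holds for every transition of the full buffer, which contributes no generator to $L$. Part (a) is available only for patterns that place these buffers at middle levels.

\begin{lem}\label{lem:move}
Let $\xi,\xi'\in X_I$, with buffers at any levels. Let $z\in\Z^d$ satisfy $\|z\|\le3d$ and $z\equiv v(\xi')-v(\xi)\pmod L$. Then some loop of events of $I\cup W\cup N$ takes $I$ from $\xi$ to $\xi'$ and $W$ from $\rho(0)$ to $\rho(z)$.
\end{lem}

\begin{proof}
We use three kinds of operation, executing each event by a loop from Lemma~\ref{lem:reg}(b).

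The first moves a non-buffer agent $i$ along a path from $\xi_i$ to $\xi'_i$. It adds $v(i,\xi'_i)-v(i,\xi_i)$ to the register. The second moves a buffer $i$ one level from $\xi_i$ towards $\xi'_i$; we use it $|\xi'_i-\xi_i|$ times. Together these operations add $v(\xi')-v(\xi)$.

The third adds a generator $\operatorname{sh}(\tau')-\operatorname{sh}(\tau)$. Move the agent concerned from its current state around a closed path through $\tau$. At one occurrence of $\tau$, use the loop belonging to $\tau'$. This is possible because the labels agree. The generators are closed under negation, so finitely many such operations bring the total to $z$.

The agents in $I$ can perform these operations in any order. Each operation adds a vector of norm at most $2$, and while it runs the register stays within distance $3$ of its previous value. In the order given by (F1), the register always has norm at most $4d+3d+3<c$. So all the required loops exist.
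\end{proof}

\subsection{Necessary Structure}

The procedure handles a fraction of the agents, and must be repeated on the rest. The danger is that the tracker learns something about the agents already handled, so that the next counters depend on the states being compared. Balance prevents this: it lets us end each phase in a tracker state that was chosen in advance. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumption 1 hold, let $m\ge2$, and let every agent be either a buffer of any capacity or a balanced agent with at most $m$ states. For every tracker with $k$ states there is a counter bank $\varphi$ of size
\[
O\big(m^{10}s^3(s+\log n)\big),\qquad s:=\ln(mk),
\]
such that any $x,y\in X$ with $\varphi(x)=\varphi(y)$ lie in a common cell of the tracker. If all agents are two-state machines or buffers, the bank consists of $O(\log^4(kn))$ ordinary counters with increments $0,\pm1$.
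\end{thm}

\begin{proof}
\emph{The bank.} Fix a string $\omega_0$ that brings every buffer to a middle level. The configuration reached is the starting configuration of phase $1$, with $V_1:=[1,n]$. While $|V_j|\ge n_0$, apply (P1)--(P4) to $V_j$, obtaining $N_j,q_j,I_j,W_j,\rho_j,v_j$ and $L_j$. By (F2), choose $\xi^j\in X_{I_j}$, with each $\xi^j_i$ in the support of the distribution $\mu_i$ of Definition~\ref{def:bal}, such that
\begin{equation}\label{eq:centre}
\Big\|v_j(\xi^j)-\sum_{i\in I_j}\Ex_{\mu_i}v_j(i,\cdot)\Big\|\le d .
\end{equation}
Let $\omega_j$ be a string of events of $V_j$ leading to a configuration as in Lemma~\ref{lem:reg}(a) for $\xi^j$. Put $V_{j+1}:=V_j\setminus(I_j\cup W_j)$. The restriction of that configuration to $V_{j+1}$ starts phase $j+1$.

There are at most $10m\ln n$ phases. Let $W_0$ consist of all the $W_j$ and the fewer than $n_0$ agents left at the end. Define
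\[
\varphi(x):=\big(x_{W_0},\ (v_j(x_{I_j})\bmod L_j)_j\big).
\]
Its size is at most $n_0+10m(d+17td^2)\ln n$. This is the stated bound, since $t=O(m^2s)$.

\emph{Centring a pair.} Let $\varphi(x)=\varphi(y)$. Fix a phase and drop its index. For $i\in I$, let $\nu_i$ be the distribution of Definition~\ref{def:bal} for $(x_i,y_i)$. If a real linear functional vanishes on $L$, its composition with $v(i,\cdot)$ is a real potential. So by (\ref{eq:bal}),
\[
\Ex_{\nu_i}\tfrac12\big(v(i,a')+v(i,b')\big)-\Ex_{\mu_i}v(i,\cdot)\ \in\ \operatorname{span}_\R L .
\]
The vectors $\frac12(v(i,a')+v(i,b'))$ on the support of $\nu_i$ form a set of diameter at most $1$; for a buffer this holds because the translates used are consecutive. By (F2) and (\ref{eq:centre}), there are $x',y'\in X_I$ such that $(x'_i,y'_i)$ precedes $(x_i,y_i)$ for every $i\in I$, and
\[
\tfrac12\big(v(x')+v(y')\big)-v(\xi)\ \text{ is within distance $2d$ of }\operatorname{span}_\R L .
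\]
A common string adds equal increments modulo $L$. Hence $v(x')-v(y')\equiv v(x_I)-v(y_I)\equiv0\pmod L$. So the integer vector $v(x')-v(\xi)$ is also within $2d$ of a point of $\operatorname{span}_\R L$. Write that point as a combination of at most $d$ generators, and round the coefficients to nearest integers. This moves it by at most $d$. We obtain $z\in\Z^d$ with
\[
\|z\|\le3d,\qquad z\equiv v(x')-v(\xi)\equiv v(y')-v(\xi)\pmod L .
\]
By Lemma~\ref{lem:move}, there are loops $\lambda$ and $\lambda'$ that take $I$ from $\xi$ to $x'$ and to $y'$ respectively. Both take $W$ from $\rho(0)$ to $\rho(z)$.

\emph{Two runs.} Restore the phase indices, and consider the strings
\[
\omega_0\,\omega_1\lambda_1\,\omega_2\lambda_2\cdots\qquad\text{and}\qquad\omega_0\,\omega_1\lambda'_1\,\omega_2\lambda'_2\cdots .
\]
The loops of phase $j$ restore the tracker and every agent in $V_{j+1}$. Later phases do not move $I_j\cup W_j$. So the plant can execute both strings, and they end in the same tracker state and the same pattern on $W_0$.

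Every other agent $i$ ends at $x'_i$ in the first run and at $y'_i$ in the second. Append to both runs a string taking $(x'_i,y'_i)$ to $(x_i,y_i)$, for each such $i$. Then append a string taking $W_0$ to $x_{W_0}=y_{W_0}$. The runs now end at $x$ and $y$ with the same tracker state.

For two-state machines and buffers we can take $m=2$. Then every $L_j$ is zero, all shifts lie in $\{0,\pm1\}^d$, and each watched agent is itself one counter.
\end{proof}

\begin{cor}\label{cor:loc}
Under the hypotheses of Theorem~\ref{thm:main}, if the tracker is resilient then so is the bank. Its level sets on $B_S$ form a control congruence, and hence give a local controller that is control equivalent to the supervisor.
\end{cor}

\begin{proof}
Two members of $B_S$ with the same value of $\varphi$ lie in a common cell of the tracker, and so are control consistent. The bank is a congruence by Definition~\ref{def:bank}.
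\end{proof}

\begin{rem}
Let $\ell\geq2$ bound the number of states of each agent. Each counter or watched agent takes at most $n\ell$ values. So, for fixed $m$, the least numbers of memory bits in a resilient tracker, a resilient congruence and a resilient bank are related by polynomials in those numbers and $\log(n\ell)$. A bank is unaffected by the order in which events of different agents are reported. Its value can be recomputed from a snapshot of the plant, or summed along any spanning tree of neighbouring agents.
\end{rem}

\subsection{Arbitrary Reversible Agents}

Without balance, a chain of cells takes the place of a common cell.

\begin{thm}\label{thm:all}
Let Assumption 1 hold, and let every agent have at most $m$ states, $m\geq2$. For every tracker with $k$ states there is a counter bank $\varphi$ with weights in $\{0,1\}^r$, where $r=O(m^4s\log n)$ and $s=\ln(mk)$, and with $O(m^{10}s^4)$ watched agents, such that every function on $X$ that is constant on each cell is a function of $\varphi$. In particular, if the tracker is a congruence, then the bank refines it.
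\end{thm}

\begin{proof}
Put $V_1:=[1,n]$. While $|V_j|\ge n_0$, apply (P1)--(P4) to $V_j$, treating buffers like all other agents, and put $V_{j+1}:=V_j\setminus I_j$. Start every phase from the initial configuration, with the other agents at rest. Let $\varphi$ consist of the sums $v_j(x_{I_j})\bmod L_j$ and the states of the agents left at the end. The bounds follow as before.

Suppose $\varphi(x)=\varphi(y)$, and fix $j$. By Lemma~\ref{lem:reg}(a), and Lemma~\ref{lem:move} with $z=0$, there are two reachable configurations that have patterns $x_{I_j}$ and $y_{I_j}$ and are otherwise equal. A common string takes the other agents to any prescribed pattern $\beta$. So $(x_{I_j},\beta)$ and $(y_{I_j},\beta)$ share a cell, for every $\beta$. Now change $x$ into $y$ one set $I_j$ at a time. A function that is constant on cells keeps its value at each step.
\end{proof}

\section{Limits of Counter Localization}\label{sec:skew}

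For skew agents, a count can warn the tracker that a particular decision is approaching, early enough for it to start a new counter designed for that decision. A congruence has to be ready for all decisions at once. Choosing measurements adaptively is also the source of the randomized separation in \cite{KP20}, although the construction there is different.

\begin{thm}\label{thm:skew}
Fix a reversible skew agent, and let the plant consist of $n=3p^4$ copies of it with disjoint alphabets. For all large $p$ there are disjoint sets $E,D\subseteq X$ such that:

(i) some tracker with $O(n^4)$ states has no cell meeting both $E$ and $D$;

(ii) every congruence with no such cell has $2^{\Omega(n^{1/16})}$ states.

\noindent The implied constants depend only on the agent.
\end{thm}

\begin{proof}
\emph{Two extreme pairs.} Call a linear functional generic if it has a unique maximizer and a unique minimizer on the potential polytope. Every vertex maximizes some generic functional. If the sum of maximizer and minimizer were always the same, the polytope would therefore be centrally symmetric. So two generic functionals give different sums, and by perturbation we may take them rational.

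Thus there are integer-valued potentials $u_1,u_2,u$ and states $a_1,b_1,a_2,b_2$ with two properties. For $e=1,2$, the potential $u_e$ is maximal exactly where $\iota=\iota(a_e)$, and minimal exactly where $\iota=\iota(b_e)$. Moreover $u(a_1)+u(b_1)\ne u(a_2)+u(b_2)$. Let $\Lambda\ge1$ bound the difference between any two values of each of these potentials. Let $m$ be the number of states of the agent.

\emph{The sets.} Divide the agents into three groups of $p^4$. For $y\in[1,p]^3$, give the first $y_jp^3$ agents of group $j$ type $e(y,i)=1$, and the others type $2$. Choose independent uniform sign vectors $g^y\in\{\pm1\}^n$. Define $x^{y,+},x^{y,-}\in X$ by
\[
(x^{y,+}_i,x^{y,-}_i):=\begin{cases}(a_e,b_e)&\text{if }g^y_i=1,\\ (b_e,a_e)&\text{if }g^y_i=-1,\end{cases}\qquad e=e(y,i).
\]
Put $\Delta:=p^3/(16\Lambda^2)$, so that $\Delta^2/n=\Theta(p^2)$. Let $E$ and $D$ be the unions of the Hamming balls of radius $\Delta$ about the points $x^{y,+}$ and $x^{y,-}$, respectively.

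Let $\theta(x)\in\Z^3$ list the sums of $u(x_i)$ over the three groups. The vectors $\theta(x^{y,+})$ and $\theta(x^{y,-})$ have the same expectation $\theta^y$. For distinct $y$ these expectations are at distance at least $p^3/2$. So the regions $R_y:=\{x\mid\|\theta(x)-\theta^y\|<p^3/4\}$ are disjoint. By Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:typ}
\|\theta(x^{y,\pm})-\theta^y\|\le p^3/16\quad\text{for all }y .
\end{equation}

\emph{The tracker.} Assume (\ref{eq:typ}). The function $\psi_y(x):=\sum_ig^y_i\,u_{e(y,i)}(x_i)$ is maximal at $x^{y,+}$ and minimal at $x^{y,-}$. If $x'\notin R_y$, then $\|\theta(x')-\theta(x^{y,+})\|\ge3p^3/16$. So $\iota(x'_i)\ne\iota(x^{y,+}_i)$ for at least $3p^3/(16\Lambda)$ agents, each of which lowers $\psi_y$ by at least one. The same argument applies to $x^{y,-}$. Hence
\begin{equation}\label{eq:out}
\psi_y(x^{y,-})+3\Lambda\Delta\le\psi_y(x')\le\psi_y(x^{y,+})-3\Lambda\Delta\qquad(x'\notin R_y).
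\end{equation}
The tracker stores $\theta(x)$. While $x\in R_y$ it also stores $z=\psi_y(x)-\psi_y(x')$, where $x'$ is the last state visited outside $R_y$. If the plant starts in $R_y$, any fixed $x'\notin R_y$ is used initially. Both quantities can be updated from event labels, because they are sums of potentials. There are $O(n^4)$ possible values.

If $x$ is within $\Delta$ of $x^{y,+}$, then $x\in R_y$ and $\psi_y(x)\ge\psi_y(x^{y,+})-\Lambda\Delta$. So $z>0$ by (\ref{eq:out}). Likewise $z<0$ on $D$. This proves (i), and shows that $E$ and $D$ are disjoint.

\emph{The lower bound.} Let $r:=\lfloor\kappa p\rfloor$ for a small constant $\kappa>0$. Consider the at most $2^{mnr}$ maps $\phi(x)=\sum_iv(i,x_i)$ with all $v(i,a)\in\{0,1\}^r$. We show that with probability $1-o(1)$, each has $\phi(E)\cap\phi(D)\neq\emptyset$.

Fix $\phi$ and $y$, and put $w_i:=v(i,a_e)-v(i,b_e)$ with $e=e(y,i)$. Let $A$ be the set of sign vectors $g$ such that $\sum_{i\in Z}g_iw_i=0$ for some $Z$ omitting at most $\Delta/2$ agents. Suppose $g^y$ is within $\Delta/2$ of such a $g$. Build two plant states from $g$ on $Z$, as above, and give them equal states outside $Z$. One lies in $E$, the other in $D$, and their values under $\phi$ agree.

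We bound the density of $A$ by the partial colouring method \cite{Beck81}. In each of a sequence of rounds, every remaining agent draws two independent fair bits. If they differ, their difference becomes $g_i$ and the agent leaves. The resulting $g$ is uniform. The agents leaving in a given round have $\sum g_iw_i=0$ exactly when two independent, identically distributed subset sums coincide. These sums take at most $(n+1)^r$ values. So, whatever happened earlier, this has probability at least $(n+1)^{-r}$.

After $h:=\lceil\log_2(4n/\Delta)\rceil=O(\log p)$ rounds, more than $\Delta/2$ agents remain with probability at most $e^{-\Delta^2/(8n)}$, by Hoeffding's inequality. Thus
\[
\Pr[g\in A]\ge(n+1)^{-rh}-e^{-\Delta^2/(8n)}\ge e^{-O(p\log^2p)} .
\]
By (F5), $g^y$ is farther than $\Delta/2$ from $A$ with probability at most $e^{-\Delta^2/(8n)}$, for large $p$. The $p^3$ vectors $g^y$ are independent. So the probability that some $\phi$ separates $E$ from $D$ is at most
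\[
2^{mnr}e^{-p^3\Delta^2/(8n)}\le 2^{3m\kappa p^5}e^{-\Omega(p^5)},
\]
which is $o(1)$ for small $\kappa$. Fix signs that satisfy (\ref{eq:typ}) and admit no separating $\phi$.

Now let a congruence with $k$ states separate $E$ from $D$. The bank of Theorem~\ref{thm:all} does so too. Omit its reduction modulo $L$, and replace each watched agent by $m$ indicator coordinates. The result is a separating map with $0/1$ weights and $O(s^4+s\log n)$ coordinates. This number must exceed $r=\Omega(n^{1/4})$, since otherwise we could pad with zeros. Hence $s=\ln(mk)=\Omega(n^{1/16})$.
\end{proof}

The gap occurs in actual localization problems, and the lower bound needs no assumption of resilience.

\begin{cor}\label{cor:gap}
Add one three-state machine to the plant of Theorem~\ref{thm:skew}. For a suitable specification and controllable event $\sigma$, there is a resilient tracker for $\sigma$ with $O(n^4)$ states, while every control congruence for $\sigma$ has $2^{\Omega(n^{1/16})}$ cells.
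\end{cor}

\begin{proof}
The new machine has initial state $0$, transitions $(0,\sigma_0,1)$ and $(1,\sigma,2)$, and transitions from $1$ and $2$ back to $0$. Make all events controllable and all states marked. Take
\[
(\{0\}\times X)\cup(\{1\}\times(E\cup D))\cup(\{2\}\times E)
\]
as the legal set; it equals $B_S$. The event $\sigma$ is enabled on $\{1\}\times E$ and disabled on $\{1\}\times D$. So the tracker of Theorem~\ref{thm:skew}(i), ignoring the new events, is resilient.

All moves within $\{0\}\times X$ are allowed, so a control congruence induces a congruence on $X$. No cell of it meets both $E$ and $D$, because $\sigma_0$ would lead from such a cell to an inconsistent pair. Apply Theorem~\ref{thm:skew}(ii).
\end{proof}

\section{Case Study: Machines, Buffers and Stores}\label{sec:case}

We now locate the boundary between Theorems~\ref{thm:main} and \ref{thm:skew} for two families of agents. A \emph{store} is an agent whose state set $Y$ consists of the integer points of a bounded convex set. It has one event for each displacement in $Y-Y$, defined whenever the result lies in $Y$. It models an inventory of several part types with batch transfers.

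\begin{prop}\label{prop:types}
(i) A machine is balanced if it has at most two states, and skew otherwise.

(ii) A store is balanced if $Y$ is centrally symmetric, and skew otherwise.
\end{prop}

\begin{proof}
(i) The one-state case is trivial, and the two-state case was treated in Section~\ref{sec:problem}. On a machine every function of the state is a potential. So the potential polytope is a simplex with one vertex per state, and it has no centre of symmetry when there are three or more.

(ii) Let $a\mapsto a^*:=w-a$ preserve $Y$. One event leads from $b$ to $a$ and from $a^*$ to $b^*$. Hence $u(a)+u(a^*)$ is constant for every potential $u$. The displacement $a+b-w$ leads from $(b^*,a^*)$ to $(a,b)$. So (\ref{eq:bal}) holds with $\mu$ uniform on $Y$, and $\nu_{ab}$ giving equal weight to $(a,b)$ and $(b^*,a^*)$.

Conversely, the coordinates are potentials, so $\operatorname{conv}Y$ is a linear image of the potential polytope. If that polytope is centrally symmetric, so is $\operatorname{conv}Y$. The reflection exchanges integer vertices, so it preserves the integer points, and hence $Y$.
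\end{proof}

Thus for idle/working machines and buffers, counters are as good as any resilient tracker, up to a polynomial in the number of bits. Adding a breakdown state to the machines destroys this property. So does replacing the buffers by stores in which two part types share one capacity, since $\operatorname{conv}Y$ is then a triangle.

A plant of buffers is also the model of a box-constrained turnstile stream \cite{KP20}. An integer vector starts at $0$, receives unit increments and decrements, and stays in a given box.

\begin{cor}\label{cor:stream}
Consider a problem on the integer points of any box in $\R^n$ containing $0$, in which the valid answers for each input form an interval. This includes promise decision problems and numerical approximation. Suppose a deterministic algorithm with $S\ge1$ bits of memory solves it on all streams that stay in the box. Then there is a matrix $A\in\{0,\pm1\}^{r\times n}$ with $r=O(S^3(S+\log n))$ such that $Ax$ determines a valid answer for every $x$ in the same box.
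\end{cor}

\begin{proof}
Regard the nonconstant coordinates as buffers and the algorithm as a tracker. Theorem~\ref{thm:main} with $m=2$ gives a bank equal to $Ax$ up to an additive constant. Two inputs with the same image share a cell, so their intervals of valid answers intersect. Finitely many pairwise intersecting intervals have a common point.
\end{proof}

For randomized algorithms this fails already on $\{0,1\}^n$. There a promise decision problem can be solved with $O(\log n)$ bits, although linear sketches need $\Omega((n/\log n)^{1/3})$ bits \cite[Theorem~8]{KP20}.

\section{Conclusions}\label{sec:concl}

For independent agents that are buffers, or are balanced and of bounded size, every resilient local state tracker can be replaced by a counter bank of polylogarithmic size. In that setting, restricting attention to counters or to congruences costs only a polynomial in the number of memory bits. For skew agents, including all machines with three or more states, either restriction can cost exponentially many states.

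Several questions remain. We have not classified agents that are neither balanced nor skew, and we have not optimized the exponents. The construction searches graphs of exponential size, so an efficient symbolic algorithm for finding the counters is still needed. Finally, our results do not cover components that share events, such as the robots and chambers of the Cluster Tool in \cite{CW13}.

\end{document}
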